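# The Smoothness of Logconcave Marginals and Sampling on a Randomly Shifted Coarse Grid

Claude

*Autonomous unpublished manuscript*

Let $f$ be a logconcave density in $\mathbb R^n$ with variance at least 1 in every direction. We study its restriction to a cubic grid of mesh $\eta$. Comparing $f$ with its grid values cell by cell requires a mesh of about $1/n$, and for mesh $n^{-1+\alpha}$, with any fixed $0<\alpha<1$, sampling grid points with probability proportional to $f$ is NP-hard. We show that a random shift of the grid allows any mesh $\eta\le\varepsilon/(\sqrt n\,\mathrm{polylog}(n/\varepsilon))$. On average over the shift, the Riemann sum of $f$ then has error at most $\varepsilon$, and the grid can be sampled within total variation distance $\varepsilon$ in polynomial time, given an oracle for $f$ with the usual guarantees. For Riemann sums this mesh is best possible up to logarithms. The proof rests on a geometric inequality: in a suitable order of the coordinates, the marginals $f_i$ on the first $i$ coordinates satisfy $\sum_i(\int|\partial_if_i|)^2\le n\,\mathrm{polylog}(n)$.

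## 1 Introduction

The first polynomial time algorithms for sampling convex bodies [8] and logconcave functions [1, 10] replaced space by a grid. The grid had to be so fine that the function hardly changed within a typical cell. Lovász and Vempala [19] removed all smoothness assumptions from the continuous problem, by showing that a logconcave density is smooth on average at a small enough scale. They analyzed a walk in continuous space. For an isotropic density, its steps change each coordinate by about $1/n$.

How coarse can a grid be and still represent an arbitrary logconcave function? This is also the question of when lattice points in a convex body can be counted and sampled by continuous methods. The closest earlier result is that of Kannan and Vempala [12]. They sample the integer points of a polytope with $k$ facets, provided that it contains a ball of radius about $n\sqrt{\log k}$, by rounding a continuous random point.

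The factor $n$ is a real obstacle for local methods. Put a grid of mesh $\eta$ on a cube of constant side. A random point has about $n\eta$ coordinates within $\eta$ of the boundary, so if $n\eta$ is large, nearly every cell that meets the cube sticks out of it. The obstacle is also computational: beyond this scale the sampling problem becomes NP-hard (Proposition 2.3).

Our main result is that after a random shift of the grid, a mesh of about $1/\sqrt n$ suffices for every logconcave density whose covariance matrix is at least the identity. So for meshes between $n^{-1+\alpha}$ and $n^{-1/2-\alpha}$, sampling is hard for the worst shift and easy for most shifts. Counting lattice points in randomly translated bodies of fixed dimension goes back to Kendall [13]; our concern is the dependence on the dimension.

We discretize one coordinate at a time, as Klein [16] and Gentry, Peikert and Vaikuntanathan [11] do for Gaussians. For a Gaussian, each step has negligible error. For a general logconcave function the errors may add up to much more than 1. The random shift makes them martingale differences, so that only the sum of their *squares* matters.

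Bounding this sum is the geometric part of the paper. We use the optimal transport to the Gaussian to construct one field of frames, whose $i$-th vector controls the $i$-th marginal. The third-derivative calculation builds on the Monge–Ampère identities used by Kolesnikov [17] and by Klartag and Kolesnikov [14]. Controlling the smoothness of a marginal by a vector field is an idea of Ball, Barthe and Naor [2]. We also use a comparison theorem of Bizeul and Klartag [3].

Our sampler is not a lattice walk, and we do not prove that a lattice walk mixes at this mesh. For randomly shifted grids, we prove optimality of the mesh for Riemann sums only, and not for sampling by arbitrary algorithms.

## 2 Results

### 2.1 Preliminaries.

Throughout, $f$ is a logconcave density in $\mathbb R^n$. We write $\pi_f$ for its distribution, $M_f$ for its supremum, $z_f$ for its centroid and $\Sigma_f$ for its covariance matrix. It is *isotropic* if $z_f=0$ and $\Sigma_f=I$. Total variation distance is denoted by $d_{\rm tv}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and
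$$L=\ln(n+2).$$

For $\eta>0$ and $t\in[0,\eta)^n$, let $\Gamma_t=t+\eta\mathbb Z^n$, and define
$$S_f(t)=\eta^n\sum_{x\in\Gamma_t}f(x),\qquad \pi_{f,t}(x)=\frac{\eta^nf(x)}{S_f(t)}\quad(x\in\Gamma_t).$$
Expectation over a uniform $t$ is written $\mathsf E_t$. If $S_f(t)=0$, we count every distribution as being at distance 1 from $\pi_{f,t}$.

Algorithms use real arithmetic and an oracle for a constant multiple of $f$. A *guarantee* for $f$ consists of a point $x_0$ and numbers $m,r,R$ such that
$$f\ge e^{-m}M_f\ \text{ on the ball } B(x_0,r),\qquad \int|x-x_0|^2f(x)\,dx\le R^2 .$$
Given a guarantee, one can sample from $\pi_f$ within total variation distance $\gamma$ in time polynomial in $n$, $m$, $\ln(2+R/r)$ and $1/\gamma$ [19, 20, 18]. We use this *continuous sampler* as a subroutine.

### 2.2 The shifted grid.

**Theorem 2.1** *There are absolute constants $C,c$ and an algorithm with the following property. Let $f$ be a logconcave density with $\Sigma_f\succeq I$, given by an oracle with a guarantee. Let $0<\varepsilon<1$ and*
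$$0<\eta\le\frac{\varepsilon}{C\sqrt n\,\ln^c(3n/\varepsilon)}.$$
*Given a shift $t$, the algorithm returns a point of $\Gamma_t$ whose distribution $\sigma_t$ satisfies*
$$\mathsf E_t\,d_{\rm tv}(\sigma_t,\pi_{f,t})\le\varepsilon .$$
*Its running time is polynomial in $n$, $m$, $\ln(2+R/r)$ and $1/\varepsilon$.*

**Theorem 2.2** *Let $f$ be a logconcave density with $\Sigma_f\succeq I$, and let $0<\eta\le1$. For every convex set $K\subseteq\mathbb R^n$, including $K=\mathbb R^n$,*
$$\mathsf E_t\Big|\eta^n\sum_{x\in K\cap\Gamma_t}f(x)-\pi_f(K)\Big|\le C\,\eta\sqrt n\,L^c\sqrt{\ln(e/\eta)} .$$

For example, take a convex body whose uniform distribution has standard deviation at least $\sqrt n\,\mathrm{polylog}(n)$ in every direction. In most of its translates, the number of integer points is within 1% of the volume, and these points can be sampled nearly uniformly. By a linear change of variables, both theorems apply to a lattice $B\mathbb Z^n$ whenever $\Sigma_f\succeq\eta^{-2}BB^T$.

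The next statement shows that $\sqrt n$ is needed in Theorem 2.2, and that the random shift is needed in Theorem 2.1.

**Proposition 2.3** (a) *There is an isotropic logconcave $f$ such that $\mathsf E_t\sqrt{S_f(t)}\le e^{-n\eta^2/100}$ for all $0<\eta\le1$.*

(b) *Fix $0<\alpha<1$ and let $\eta=n^{-1+\alpha}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm samples from $\pi_{f,0}$ within total variation distance $1/2$ for all logconcave $f$ with $\Sigma_f\succeq I$. This holds even for exponential functions restricted to explicitly given polyhedra.*

### 2.3 Smoothness of marginals.

For $S\subseteq\{1,\dots,n\}$, let $f_S$ be the marginal of $f$ on the coordinates in $S$. For $j\in S$, define the *roughness*
$$a(j,S)=\int\sup_{x_j}f_S(x)\;dx_{S\setminus\{j\}} .$$
This equals $\frac12\int|\partial_jf_S|$, with the derivative understood as a measure. Given an ordering $j_1,\dots,j_n$ of the coordinates, put
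$$a_i=a(j_i,\{j_1,\dots,j_i\}).$$

A single term $a_i^2$ can be of order $n$. Take the density proportional to $e^{-x_n}$ on the set $2x_n\ge x_1^2+\dots+x_{n-1}^2$, and scale $x_n$ to have variance 1. Then $a_n^2=(n+1)/2$. We show that in a good ordering, the whole sum is not much larger.

**Theorem 2.4** *Let $f$ be a logconcave density with $\Sigma_f\succeq I$.*

(a) *There are positive weights $w_1,\dots,w_n$ with $\sum_jw_j\le n$ such that every ordering satisfies $\sum_i a_i^2/w_{j_i}\le CnL^c$.*

(b) *Some ordering satisfies $\sum_i a_i^2\le CnL^c$.*

Part (b) is tight up to the logarithms, since $a_i^2\ge1/12$ whenever $f$ is isotropic.

**Corollary 2.5** *Let $\Sigma_f\succeq I$ and $X\sim\pi_f$. In the ordering of Theorem 2.4(b), with probability at least $0.9$,*
$$\sum_{i=1}^n\frac1{\mathrm{Var}(X_{j_i}\mid X_{j_1},\dots,X_{j_{i-1}})}\le CnL^c .$$

By the chain rule for entropy, the slicing theorem [15] gives a constant lower bound on the geometric mean of these conditional variances. Corollary 2.5 bounds their harmonic mean, with a polylogarithmic loss.

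### 2.4 The algorithm.

The first part is a preprocessing step that finds a good ordering. It does not depend on the shift.

**Algorithm A.** Start with $S=\{1,\dots,n\}$, and repeat until $S$ is empty:

- For each $j\in S$, draw $X\sim\pi_f$, and obtain $X'$ by resampling all coordinates outside $S\setminus\{j\}$ from their conditional distribution. Let $d_j$ be the median of $|X_j-X_j'|$ over $\lceil C\ln(3n/\varepsilon)\rceil$ independent trials. Put $b_j=\max(1,1/d_j)$.
- Group the elements of $S$ by the value of $\lfloor\log_2b_j\rfloor$.
- Choose $j$ uniformly from a largest group. Set $j_{|S|}=j$, and delete $j$ from $S$.

Rename the coordinates so that $j_i=i$, and put $\rho=\min(\eta/4,\ c\varepsilon n^{-3/2})$.

**Algorithm B.**

- For $i=1,\dots,n$: repeatedly draw a point $X$ from $\pi_f$ conditioned on the values $x_1,\dots,x_{i-1}$ already fixed, until $X_i$ is within $\rho$ of $t_i+\eta\mathbb Z$. Then fix $x_i=X_i$.
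- Return the point of $\Gamma_t$ nearest to $(x_1,\dots,x_n)$.

We bound the number of trials, and supply the guarantees for the continuous sampler, in section 6.

## 3 The geometry of logconcave functions

Marginals and convolutions of logconcave functions are logconcave [21]. We also use three standard facts.

- If $X\sim\pi_f$, then $\mathsf E\ln(M_f/f(X))\le n$.
- A logconcave density on the line with variance $s^2$ has supremum at most $1/s$ [19, Lemma 3.4]. Any density with variance $s^2$ has supremum at least $1/(\sqrt{12}\,s)$.
- If $f$ is isotropic and $|z|\le1/9$, then $f(z)\ge e^{-Cn}M_f$ [19, Theorem 3.9].

### 3.1 One-dimensional functions

**Lemma 3.1** *Let $p$ be a logconcave density on $\mathbb R$ with supremum $M$.*

(a) *For all $t$ and $\eta>0$, we have $|\eta\sum_{k\in\mathbb Z}p(t+k\eta)-1|\le\eta M$.*

(b) *Let $\omega_p(s)$ be the largest probability of an interval of length $s$. Then*
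$$\int\min(p(z),p(z+s))\,dz=1-\omega_p(s),$$
*and $\omega_p(s)/s$ increases to $M$ as $s\downarrow0$.*

**Proof.** For $0<h<M$, the set $\{p>h\}$ is an interval; let $\ell(h)$ be its length. The number of points of $t+\eta\mathbb Z$ in it differs from $\ell(h)/\eta$ by at most 1. Integrating over $h$ gives (a).

These intervals are nested, so $\omega_p(s)=\int_0^M\min(s,\ell(h))\,dh$. An interval of length $\ell$ meets its translate by $s$ in length $\ell-\min(s,\ell)$. This gives (b). $\square$

### 3.2 Higher dimensional functions

The next lemma says that one number governs the widths of almost all conditional distributions in a given direction. The quadratic tail in part (b) is what allows us to add squares of errors.

**Lemma 3.2** *Let $(Y,Z)\in\mathbb R^d\times\mathbb R$, $d\ge0$, have a logconcave density $g$. Let $p_Y$ be the conditional density of $Z$ given $Y$, let $M=\sup p_Y$, and let $a=\mathsf EM$. Then $a<\infty$, and the following hold.*

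(a) *$\mathsf E\,\omega_{p_Y}(s)\ge1-e^{-as}$ for all $s>0$.*

(b) *$\mathsf P(M\ge\lambda)\le2a^2/\lambda^2$ for all $\lambda>0$. Consequently*
$$\mathsf E\big(M^2\,\mathbf 1_{M\le\lambda}\big)\le a^2\big(1+4\ln_+(\lambda/a)\big).$$

(c) *$\mathsf P(p_Y(Z)\ge a/60)\ge0.9$.*

(d) *If $Z'$ is a conditionally independent copy of $Z$ given $Y$, then*
$$\mathsf P\big(|Z-Z'|\le 1/(8a)\big)\le1/4,\qquad \mathsf P\big(|Z-Z'|\le3/a\big)\ge0.9 .$$

**Proof.** The function
$$\Phi(s)=\int\min\big(g(y,z),g(y,z+s)\big)\,dy\,dz=1-\mathsf E\,\omega_{p_Y}(s)$$
is logconcave, since it is a marginal of a logconcave function of $(y,z,s)$. It is positive for small $s$, and $\Phi(0)=1$. By Lemma 3.1(b) and monotone convergence, its right derivative at 0 is $-a$. Hence $a<\infty$ and $\Phi(s)\le e^{-as}$, which is (a).

Since $\omega_{p_Y}(s)\le\min(1,Ms)$, part (a) gives
$$\mathsf E(Ms-1)_+\le as-\mathsf E\,\omega_{p_Y}(s)\le as-1+e^{-as}\le a^2s^2/2 .$$
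Taking $s=2/\lambda$ proves the tail bound in (b). The second bound follows by integrating $2u\min(1,2a^2/u^2)$ from 0 to $\lambda$.

For (c), treat separately the points inside and outside a heaviest interval of length $s$. This gives $\mathsf P(p_Y(Z)<h)\le hs+\Phi(s)$. Take $s=3/a$ and $h=a/60$.

Finally,
$$\mathsf E\,\omega_{p_Y}(s)^2\le\mathsf P(|Z-Z'|\le s)\le2as,$$
and the left side is at least $(1-e^{-as})^2$. This proves (d). $\square$

For $g=f_S$ and $Z=X_j$, the number $a$ in this lemma is $a(j,S)$.

We need the following known crude estimate (see [9] for bounds of this kind), and include a short proof.

**Lemma 3.3** *If $\Sigma_f\succeq I$ and $X\sim\pi_f$, then $d_{\rm tv}(X,X+v)\le Cn|v|$ for every $v$. Moreover, $a(j,S)\le Cn$ for all $j\in S$.*

**Proof.** Passing to isotropic position does not lengthen $v$, so for the first claim we may assume that $f$ is isotropic. Let $|z|\le1/9$, $0<\lambda\le1/2$ and $x'=(1-\lambda)x+\lambda z$. Then
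$$f(x')\ge f(x)^{1-\lambda}f(z)^\lambda\ge e^{-Cn\lambda}f(x).$$
The density of $(1-\lambda)X+\lambda z$ at $x'$ is $(1-\lambda)^{-n}f(x)\le e^{Cn\lambda}f(x')$. So this random vector is within total variation distance $Cn\lambda$ of $X$. Using this for both $z$ and 0 gives $d_{\rm tv}(X,X+\lambda z)\le Cn\lambda$, and the first claim follows.

In particular, $f_S$ and its translate by $se_j$ are at distance at most $Cns$. By Lemmas 3.1(b) and 3.2(a), this distance is at least $1-e^{-a(j,S)s}$. Let $s\to0$. $\square$

Let $G$ denote a standard Gaussian vector in $\mathbb R^n$. For a convex body $K$ with 0 in its interior, let $\|x\|_K=\inf\{\lambda>0:x\in\lambda K\}$.

**Theorem 3.4** (Bizeul and Klartag [3]) *There is a number $1\le\beta\le CL^c$ such that*
$$\mathsf E\|G\|_K\le\beta\,\mathsf E\|X\|_K$$
*for every isotropic logconcave vector $X$ in $\mathbb R^n$ and every such $K$.*

**Theorem 3.5** (Brenier [4], Caffarelli [5, 6]; see also [7]) *Let $e^{-U}$ be a probability density with $U\in C^\infty(\mathbb R^n)$ and $\kappa_1I\preceq\nabla^2U\preceq\kappa_2I$, where $\kappa_1>0$. Then there is a smooth convex function $\psi$ whose gradient maps $e^{-U}$ to the standard Gaussian distribution, and*
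$$\sqrt{\kappa_1}\,I\preceq\nabla^2\psi\preceq\sqrt{\kappa_2}\,I .$$

## 4 A frame adapted to the function

In this section $f$ is isotropic. We put $\delta=c/n^3$ with a sufficiently small constant $c$.

### 4.1 Smoothing and transporting

Let $f_\delta$ be the density of $X+\sqrt\delta\,G$, where $X\sim\pi_f$ is independent of $G$. Let $\hat f=e^{-U}$ be the probability density proportional to $f_\delta(x)e^{-\delta|x|^2/2}$, and put $W=U-\min U$.

**Lemma 4.1** *We have $d_{\rm tv}(\pi_f,\pi_{\hat f})\le0.1$ and $\delta I\preceq\nabla^2U\preceq(2/\delta)I$. Moreover, for $s=c/(\beta\sqrt L)$,*
$$\mathsf E\,W(sG)\le Cn .$$

**Proof.** By Lemma 3.3, the convolution changes the distribution by at most $Cn\sqrt{\delta n}$. The reweighting changes it by at most $\delta n$. The Hessian of $-\ln f_\delta$ is nonnegative, and it equals $I/\delta$ minus a positive multiple of a conditional covariance matrix. This proves the first two claims.

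We have $W\le\ln(M_{f_\delta}/f_\delta)+\delta|x|^2/2$. By Jensen's inequality,
$$W(0)\le\mathsf E\,W(X)\le\mathsf E\,W(X+\sqrt\delta\,G)\le2n .$$
Let $K=\{W\le4n\}$. Convexity along rays from 0 gives $\|x\|_K\le\max(1,W(x)/(2n))$. So $\mathsf E\|X\|_K\le2$, and $\mathsf E\|G\|_K\le2\beta$ by Theorem 3.4.

The gauge is a nonnegative supremum of linear functions $\langle b,\cdot\rangle$. Each of them satisfies $|b|/\sqrt{2\pi}=\mathsf E\langle b,G\rangle_+\le2\beta$, so the gauge is $C\beta$-Lipschitz. Gaussian concentration now gives
$$\mathsf P(sG\notin K)\le(n+2)^{-8}.$$
Since $W\ge0$ and $\nabla^2W\preceq(2/\delta)I$, we also have $W(x)\le2W(0)+(2/\delta)|x|^2$. Hence $(\mathsf EW(sG)^2)^{1/2}\le Cn^4$. By Cauchy–Schwarz, the event $sG\notin K$ contributes at most $C$ to $\mathsf EW(sG)$. $\square$

Apply Theorem 3.5 to $\hat f$, and write
$$J=\nabla^2\psi,\qquad H=\nabla^2U .$$
The eigenvalues of $J$ lie in $[\sqrt\delta,\sqrt{2/\delta}]$. Expectation with respect to $\hat f$ is denoted by $\hat{\mathsf E}$. Put
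$$\Lambda=\hat{\mathsf E}\langle\nabla\psi,\nabla U\rangle .$$

**Lemma 4.2** $\ \hat{\mathsf E}\,\mathrm{tr}\,J=\hat{\mathsf E}\,\mathrm{tr}(J^{-1}H)=\Lambda\le Cn\beta\sqrt L$.

**Proof.** Integration by parts in $x$ gives $\Lambda=\hat{\mathsf E}\,\mathrm{tr}\,J$. Gaussian integration by parts in the variable $y=\nabla\psi(x)$ gives $\Lambda=\hat{\mathsf E}\,\mathrm{tr}(J^{-1}H)$. Both are valid because all the maps involved are Lipschitz.

By convexity and $W\ge0$,
$$\langle\nabla U(x),sy\rangle\le W(sy)+\langle\nabla U(x),x\rangle .$$
The last term has expectation $n$, and $y$ is a standard Gaussian vector. So $s\Lambda\le Cn$ by Lemma 4.1. $\square$

We use $J(x)$ as an inner product at the point $x$. Let $\mathcal T(x)$ be the squared norm of the third derivative of $\psi$ in this inner product:
$$\mathcal T=\sum_{i,j,k}\big(D^3\psi(u_i,u_j,u_k)\big)^2,$$
where $u_1,\dots,u_n$ is any $J(x)$-orthonormal basis.

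Below, $\chi_R(x)=\chi(x/R)$, where $0\le\chi\le1$ is smooth, has compact support and equals 1 near 0.

**Lemma 4.3** $\ \hat{\mathsf E}\,\mathcal T\le CL\Lambda$.

**Proof.** The change of variables formula says that
$$U=\tfrac12|\nabla\psi|^2-\ln\det J+\text{const}.\tag{1}$$
Define $\mathcal Lh=\mathrm{tr}(J^{-1}\nabla^2h)-\langle\nabla\psi,\nabla h\rangle$. Differentiating (1) once shows that $\mathcal Lh=e^U\mathrm{div}(e^{-U}J^{-1}\nabla h)$, so $\mathcal L$ is symmetric with respect to $\hat f$. Differentiating twice gives the matrix identity
$$\mathcal LJ=J^2-H+Q,\qquad Q_{ij}=\mathrm{tr}\big(J^{-1}(\partial_iJ)J^{-1}(\partial_jJ)\big).\tag{2}$$

Put $\ell(s)=\ln(s/\sqrt\delta)$ and $g(s)=\ell(s)/s$. On the spectrum of $J$ we have $0\le\ell\le CL$. Consider the bounded smooth function
$$\Theta=\tfrac12\,\mathrm{tr}\,\ell(J)^2 .$$
At a given point, rotate the coordinates so that $J=\mathrm{diag}(s_1,\dots,s_n)$. Let $\tau_{ijk}=\partial_{ijk}\psi/\sqrt{s_is_js_k}$, so that $\mathcal T=\sum\tau_{ijk}^2$. The formula for the second derivative of a trace function gives
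$$\mathcal L\Theta=\mathrm{tr}\big(g(J)\,\mathcal LJ\big)+\sum_{i,j,k}s_is_j\frac{g(s_i)-g(s_j)}{s_i-s_j}\,\tau_{ijk}^2 ,$$
where the quotient is read as a derivative if $s_i=s_j$.

Now substitute (2). We have $\mathrm{tr}(g(J)Q)=\sum\ell(s_i)\tau_{ijk}^2$. After symmetrizing in $i$ and $j$, the total coefficient of $\tau_{ijk}^2$ is
$$\frac{\ell(s_i)+\ell(s_j)}2+\frac{s_j\ell(s_i)-s_i\ell(s_j)}{s_i-s_j}=\frac{s_i+s_j}2\cdot\frac{\ln s_i-\ln s_j}{s_i-s_j}\ge1,$$
because the logarithmic mean is at most the arithmetic mean. Also, $\mathrm{tr}(g(J)J^2)\ge0$ and $\mathrm{tr}(g(J)H)\le CL\,\mathrm{tr}(J^{-1}H)$. Therefore
$$\mathcal T\le\mathcal L\Theta+CL\,\mathrm{tr}(J^{-1}H).$$
Multiply by $\chi_R$ and integrate. As $R\to\infty$,
$$\hat{\mathsf E}(\chi_R\mathcal L\Theta)=\hat{\mathsf E}(\Theta\,\mathcal L\chi_R)\to0,$$
since $\Theta$ and $J^{-1}$ are bounded and $|\nabla\psi|$ is integrable. Fatou's lemma and Lemma 4.2 finish the proof. $\square$

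### 4.2 The frame

For a vector field $u$, put $\nabla^*u=\langle\nabla U,u\rangle-\mathrm{div}\,u$. Two integrations by parts give the standard identity
$$\hat{\mathsf E}(\nabla^*u)^2=\hat{\mathsf E}\Big(\mathrm{tr}\big((Du)^2\big)+\langle Hu,u\rangle\Big).\tag{3}$$
It holds for smooth fields of compact support. Using the cutoffs $\chi_R$, it extends to bounded smooth fields with $Du\in L^2(\hat f)$.

**Lemma 4.4** *Let $v_1,\dots,v_n$ be any basis of $\mathbb R^n$. There are bounded smooth vector fields*
$$u_i(x)\in\theta_i(x)v_i+\mathrm{span}(v_{i+1},\dots,v_n),\qquad\theta_i(x)\ge\langle J(x)v_i,v_i\rangle^{-1/2},$$
*such that $\sum_i\hat{\mathsf E}(\nabla^*u_i)^2\le CL\Lambda$.*

**Proof.** Apply Gram–Schmidt to $v_n,v_{n-1},\dots,v_1$ in the inner product $J(x)$. Orthogonal projection does not increase the length of $v_i$, which gives the bound on $\theta_i$.

Let $B$ be the matrix with columns $u_i$. Then $B^TJB=I$ and $BB^T=J^{-1}$, so
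$$\sum_i\langle Hu_i,u_i\rangle=\mathrm{tr}(J^{-1}H).$$
The matrix $B$ is a constant matrix times a lower triangular one. Hence $A_k=B^{-1}\partial_{u_k}B$ is lower triangular. Differentiating $B^TJB=I$ gives
$$A_k+A_k^T=-B^T(\partial_{u_k}J)B .$$
A triangular matrix $A$ satisfies $\|A\|\le\|A+A^T\|$ in the Hilbert–Schmidt norm. It follows that $\sum_k\|A_k\|^2\le\mathcal T$.

In the basis $u_1,\dots,u_n$, the linear map $Du_i$ has $(l,k)$ entry $(A_k)_{li}$. So $Du_i\in L^2(\hat f)$, and
$$\sum_i\mathrm{tr}\big((Du_i)^2\big)=\sum_{i,k,l}(A_k)_{li}(A_l)_{ki}\le\sum_k\|A_k\|^2\le\mathcal T .$$
Now use (3) and Lemmas 4.2 and 4.3. $\square$

## 5 From the frame to the marginals

**Proof of Theorem 2.4.** Write $\xi$ for the original coordinates, and let $x=\Sigma_f^{-1/2}(\xi-z_f)$. We apply section 4 to the isotropic density of $x$. The direction of the coordinate $\xi_j$ is $v_j=\Sigma_f^{-1/2}e_j$. Define
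$$\lambda_j=\hat{\mathsf E}\langle Jv_j,v_j\rangle,\qquad w_j=n\lambda_j/\Lambda .$$
Since $\sum_jv_jv_j^T=\Sigma_f^{-1}\preceq I$, Lemma 4.2 gives $\sum_jw_j\le n$. These weights do not depend on an ordering.

Fix an ordering, and rename the coordinates so that $j_i=i$. Take the fields $u_i$ of Lemma 4.4, and put $q_i=\hat{\mathsf E}(\nabla^*u_i)^2$.

Let $p_i(\,\cdot\mid\xi_{<i})$ be the conditional density of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$, under the *unsmoothed* density. Set it to zero where it is undefined. Let
$$F_i(x)=\int_{-\infty}^{\xi_i}p_i(z\mid\xi_{<i})\,dz\in[0,1].$$
On each affine subspace parallel to $\mathrm{span}(v_i,\dots,v_n)$, this is a Lipschitz function of $\xi_i$ alone. The field $u_i$ is tangent to these subspaces, and
$$\partial_{u_i}F_i=\theta_i\,p_i(\xi_i\mid\xi_{<i}).$$
Integrating by parts on each subspace, we get
$$\hat{\mathsf E}(\chi_R\theta_ip_i)=\hat{\mathsf E}\big(F_i\,(\chi_R\nabla^*u_i-\partial_{u_i}\chi_R)\big).$$
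Letting $R\to\infty$ gives
$$\hat{\mathsf E}(\theta_ip_i)\le\sqrt{q_i}.\tag{4}$$

By Lemmas 3.2(c) and 4.1, the event $p_i\ge a_i/60$ has probability at least $0.8$ under $\hat f$. By Markov's inequality, the event $\theta_i\ge(2\lambda_i)^{-1/2}$ has probability at least $0.5$. Both occur with probability at least $0.3$, so (4) implies that $a_i^2\le C\lambda_iq_i$. Hence
$$\sum_i\frac{a_i^2}{w_i}\le\frac{C\Lambda}n\sum_iq_i\le\frac{CL\Lambda^2}n\le Cn\beta^2L^2 .$$
This proves (a).

For (b), at least half of the coordinates have weight at most 2. Put them last. By (a), they contribute at most $CnL^c$, however the others are ordered. The remaining terms depend only on the marginal on the other coordinates, whose covariance matrix is again at least the identity. Order those coordinates recursively, and sum the geometric series. $\square$

**Proof of Corollary 2.5.** Let $A=n+\sum a_i^2$, and let $M_i$ be the supremum of the $i$-th conditional density. The $i$-th reciprocal variance is at most $12M_i^2$. Apply Lemma 3.2(b) with $\lambda=\sqrt{40A}$. With probability at least $0.95$, every $M_i$ is at most $\lambda$. Furthermore, $\sum_i\mathsf E(M_i^2\mathbf 1_{M_i\le\lambda})\le CAL$. Markov's inequality completes the proof. $\square$

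The weights $w_j$ are not available to an algorithm. Algorithm A avoids them by choosing from a large group of coordinates of comparable roughness.

**Lemma 5.1** *Let $\Sigma_f\succeq I$, and suppose that Algorithm A uses exact samples. Its output can be coupled to agree, with probability at least $1-\varepsilon/100$, with a random ordering that satisfies $\mathsf E\sum_ia_i^2\le CnL^c$.*

**Proof.** By Lemma 3.2(d) and Chernoff's inequality, with probability at least $1-\varepsilon/100$ all the estimates satisfy
$$a(j,S)/3\le1/d_j\le8a(j,S).$$
In the analysis, replace any estimate that fails by the true value. Then the numbers $\max(1,a(j,S))$ within one group differ by a factor of at most 48. By Lemma 3.3, the number of groups is at most some $N\le CL$.

Consider the moment when $|S|=k$, where $k$ is one of $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$. Condition on the past, and take the weights of Theorem 2.4(a) for $f_S$. Call a coordinate *light* if its weight is at most $4N$. Fewer than $k/(4N)$ coordinates are not light.

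In each of the next $\lceil k/2\rceil$ steps, a largest group has at least $k/(2N)$ elements. So the chosen coordinate is light with conditional probability at least $1/2$. Since the roughnesses within the group are comparable,
$$\mathsf E\,a_i^2\le C+C\,\mathsf E\big(a_i^2\,\mathbf 1_{j_i\text{ is light}}\big)$$
for each of these steps. Whatever ordering results, Theorem 2.4(a) bounds the sum of $a_i^2$ over the light coordinates by $4N\cdot CkL^c$. Summing over the values of $k$ proves the lemma. $\square$

## 6 Proof of the grid theorems

Fix an ordering, renamed as $1,\dots,n$, and put $A=n+\sum_ia_i^2$. Let $0<\eta\le1$ and $0<\rho<\eta/2$. We compare two processes. In step $i$, each produces a shift $t_i\in[0,\eta)$ and a point $X^{(i)}$, and fixes $x_i=X^{(i)}_i$.

- In the *planted process*, draw $X^{(i)}$ from $\pi_f$ conditioned on $x_{<i}$. Then set $t_i=x_i+\zeta_i\bmod\eta$, where $\zeta_i$ is independent and uniform in $[-\rho,\rho]$.
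- In the *sampling process*, draw $t_i$ uniformly. Then draw $X^{(i)}$ from $\pi_f$ conditioned on $x_{<i}$ and on the event that its $i$-th coordinate is within $\rho$ of $t_i+\eta\mathbb Z$. If this event has probability zero, the process fails.

The sampling process is Algorithm B with a uniform shift, exact samples and no limit on the number of trials. In the planted process, the point $x=(x_1,\dots,x_n)$ has distribution $\pi_f$, and so does each $X^{(i)}$.

Let $M_i$ be the supremum of the conditional density $p_i(\,\cdot\mid x_{<i})$. Call step $i$ *wide* if $M_i\le1/(2\eta)$. This is determined before the step is made. By Lemma 3.2(b), in the planted process
$$\mathsf P(\text{some step is not wide})\le8\eta^2A.\tag{5}$$

**Lemma 6.1** *The total variation distance between the two processes is at most $C\eta\sqrt{A\ln(e/\eta)}$.*

**Proof.** Given the past and $t_i$, the point $X^{(i)}$ has the same distribution in both processes. Given only the past, the planted shift $t_i$ has density
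$$Z_i(t_i)=\mathsf E_{\zeta_i}\ \eta\sum_{k\in\mathbb Z}p_i(t_i-\zeta_i+k\eta\mid x_{<i})$$
with respect to the uniform distribution. By Lemma 3.1(a), $|Z_i-1|\le\eta M_i$. So the relative entropy of a planted step with respect to a sampling step is at most
$$\mathsf E_{t_i}(Z_i-1)^2\le\eta^2M_i^2 .$$

Consider a third process, which follows the planted rule until the first step that is not wide, and the sampling rule from that step on. By (5), it is within $8\eta^2A$ of the planted process. By the chain rule and Lemma 3.2(b), its relative entropy with respect to the sampling process is at most
$$\eta^2\sum_i\mathsf E\big(M_i^2\mathbf 1_{M_i\le1/(2\eta)}\big)\le\eta^2\sum_ia_i^2\Big(1+4\ln_+\frac1{\eta a_i}\Big)\le C\eta^2A\ln(e/\eta).$$
Here the expectations refer to the planted process. Pinsker's inequality finishes the proof, since the claim is trivial unless $\eta^2A\le1$. $\square$

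Let $y$ be the point of $\Gamma_t$ nearest to $x$. In the planted process, $y=x+\zeta$ and $t=y\bmod\eta$. By Lemma 3.3, the distribution of this $y$ is within $Cn^{3/2}\rho$ of $\pi_f$. So if $X\sim\pi_f$, the pair $(t,y)$ of the *sampling* process satisfies
$$d_{\rm tv}\big((t,y),\ (X\bmod\eta,\,X)\big)\le\Delta:=C\eta\sqrt{A\ln(e/\eta)}+Cn^{3/2}\rho .\tag{6}$$
The vector $X\bmod\eta$ has density $S_f(t)$ with respect to the uniform distribution. Given that it equals $t$, the point $X$ has distribution $\pi_{f,t}$.

**Proof of Theorem 2.2.** Use the ordering of Theorem 2.4(b). Compare the first components in (6), and let $\rho\to0$. This bounds $\mathsf E_t|S_f(t)-1|$ as required for $K=\mathbb R^n$.

For a general $K$, put $p=\pi_f(K)$. The sum in the theorem is nonnegative with mean $p$, so the expected error is at most $2p$. This suffices if $p\le\sqrt{12}\,\eta$.

Otherwise, consider the logconcave density $f\mathbf 1_K/p$. Its one-dimensional marginals are bounded by $1/p$, so its covariance matrix is at least $(p^2/12)I$. Rescale it, apply the case already proved with mesh $\sqrt{12}\,\eta/p$, and multiply the error by $p$. $\square$

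**Proof of Theorem 2.1.** First assume exact samples. Passing to conditional distributions given $t$ in (6), we obtain
$$\mathsf E_t\,d_{\rm tv}(\sigma_t,\pi_{f,t})\le3\Delta$$
for each fixed ordering. This allows for shifts with $S_f(t)=0$, which have measure at most $\Delta$. Average over the ordering, using Lemma 5.1 and Jensen's inequality. For suitable constants in $\eta$ and $\rho$, the error is at most $\varepsilon/2$.

In a wide step, a trial of Algorithm B succeeds with probability $2\rho Z_i/\eta\ge\rho/\eta$. Stop after
$$\lceil(\eta/\rho)\ln(100n/\varepsilon)\rceil$$
unsuccessful trials in one step, and return an arbitrary grid point. This limit is polynomial in $n$ and $1/\varepsilon$. By (5) and Lemma 6.1, it is reached with probability at most $\varepsilon/10$.

It remains to provide guarantees for the conditional distributions. Each of them is the restriction of $f$ to a coordinate subspace through a point that we already have. This point is $X$ in Algorithm A, and $X^{(i-1)}$ in step $i>1$ of Algorithm B. In Algorithm A and in the planted process, it has distribution $\pi_f$.

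So let $X\sim\pi_f$ and $0<\gamma<1$, and put
$$m'=2n^2/\gamma,\qquad r'=c\gamma n^{-5/2},\qquad R'=2R/\sqrt\gamma .$$
By Markov's inequality and Lemma 3.3, each of the $2n$ points $X\pm r'\sqrt n\,e_j$ has $f<e^{-m'}M_f$ with probability at most $n/m'+Cn^{3/2}r'$. Their convex hull contains $B(X,r')$. Hence, with probability at least $1-2\gamma$, we have $f\ge e^{-m'}M_f$ on this whole ball.

If $X'$ is obtained by resampling within the subspace, then $\mathsf E|X-X'|^2\le4R^2$. So with probability at least $1-\gamma$, the conditional second moment about $X$ is at most $R'^2$. Thus $(X,m',r',R')$ is a guarantee for the restriction, except with probability $3\gamma$.

Take $1/\gamma$ to be a sufficiently large polynomial in $n/\varepsilon$. Run every call of the continuous sampler with accuracy $\gamma$, and stop it at its time bound. Lemma 6.1 transfers the probability that some guarantee fails from the planted process to Algorithm B. Invalid guarantees and inexact samples then add at most $\varepsilon/4$ to the error. $\square$

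## 7 Proof of the lower bounds

**Proof of Proposition 2.3.** (a) Let $f$ be the product of $n$ copies of the density $e^{-1-z}$ on $[-1,\infty)$. Then $S_f(t)$ is a product of $n$ independent copies of $\eta e^{-\eta u}/(1-e^{-\eta})$, where $u$ is uniform in $[0,1]$. A direct integration gives
$$\mathsf E_t\sqrt{S_f(t)}=\Big(\frac4\eta\tanh\frac\eta4\Big)^{n/2}\le e^{-n\eta^2/100}.$$

(b) Take a graph with $N$ vertices. Give each vertex $k$ coordinates, where $k$ is polynomial in $N$ and $n=Nk$ satisfies $n^\alpha\ge8N^2$. Let $f$ be proportional to $\exp(-\frac12\sum_ix_i)$ on the polyhedron
$$x\ge0,\qquad x_i+x_j\ge\eta\quad\text{whenever $i$ and $j$ belong to adjacent vertices}.$$
The point $(2,\dots,2)$ provides a guarantee with polynomially bounded parameters.

We check the covariance condition. Given all other coordinates, $x_i\ge\eta$ has probability at least $e^{-\eta/2}\ge1/2$. Condition on the set of coordinates that are below $\eta$, and on their values. The remaining coordinates are then independent exponential variables shifted by $\eta$, each of variance 4. Hence $\Sigma_f\succeq2I$.

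For a grid point in the polyhedron, call a vertex *occupied* if one of its coordinates is zero. The occupied vertices form an independent set, and this is the only restriction on a nonnegative grid point. Summing geometric series shows that under $\pi_{f,0}$, an independent set $T$ occurs with probability proportional to
$$(e^{k\eta/2}-1)^{|T|}.$$
Here $k\eta/2=n^\alpha/(2N)\ge4N$, so the base is at least $2^{N+2}$. The occupied set is therefore a maximum independent set with probability at least $3/4$. A sampler with error at most $1/2$ would find one with probability at least $1/4$. $\square$
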